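\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FT}{\mathcal{F}_T}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\seta}{\mathscr{A}}
\newcommand{\setb}{\mathscr{B}}
\newcommand{\sety}{\mathscr{Y}}
\newcommand{\barq}{\overline{Q}}
\newcommand{\barf}{\overline{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pr}{\vartheta}
\newcommand{\ep}{\varepsilon}
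\newcommand{\lam}{\lambda}

\begin{document}
\title{Saddle points for robust utility maximization with intractable claims in convex markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor receives, on top of her trading payoff, a claim whose law is known but whose dependence on the market is not, and she maximizes worst-case expected utility. For a complete market, Li, Xu and Zhou characterized the optimal quantile, when it exists, by a variational inequality, which they solved for exponential utility. We treat any market whose nonnegative payoffs form a convex solid set containing a positive constant, and we allow the joint law of the claim and some market factors to be known. Marginal utility is continuous and strictly decreasing to zero, and the claim satisfies an integrability condition. If the value is finite and nature can randomize independently of the market, we show that supremum and infimum can be interchanged. A least favorable claim, and the optimal payoff if there is one, are given by explicit formulas in terms of a minimizer of a convex dual problem. An optimal payoff exists if the payoff set is closed and bounded in probability and the claim-free dual value function is finite. For a complete market in which only the law of the claim is known, we give necessary and sufficient conditions for existence.
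\end{abstract}

\section{Introduction}

To maximize expected utility, an investor needs the joint distribution of all the components of her wealth. This is so even in the theory of random endowments in incomplete markets \cite{CSW01}, where the endowment cannot be hedged but its relation to asset prices is fully specified.

For an insurance liability or a bonus, there may be enough data to estimate the marginal law and too little to estimate the dependence on the market. Hou and Xu \cite{HX16} call such a claim \emph{intractable} and study it under a worst-case mean--variance criterion. Li, Xu and Zhou \cite{LXZ23} take up worst-case expected utility in a complete Brownian market. Their main result \cite[Theorems 4.5 and 4.7]{LXZ23} says that a quantile maximizes the Lagrangian if and only if it solves a variational inequality. It assumes that the claim is bounded below, that the utility is finite at zero, and that the tails of the claim and the pricing kernel are suitably related. The inequality is solved for exponential utility, and the existence of a Lagrange multiplier is a hypothesis.

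Chen and Xu \cite{CX26} extend the characterization to a mixture of the worst and best cases, for weighted exponential utilities and bounded claims. Their market is again complete, and they solve the resulting differential system numerically. Fan and Xu \cite{FX26} study insurance design with an intractable claim. There all contracts are monotone in a given loss, so a single coupling is the worst one for all of them. In the investment problem the worst coupling changes with the payoff.

In this paper we solve the investment problem as a game between the investor and nature. The market may be incomplete or constrained, and the investor may know the joint law of the claim and some market factors. Assumptions \ref{ass:market} and \ref{ass:claim} require a convex solid set of nonnegative payoffs containing a positive constant, a continuous marginal utility strictly decreasing to zero, an integrability condition, and a source of randomness independent of the market. Under them, and when the value is finite, our main result (Theorem \ref{main}) gives the strategies of both players in terms of a dual minimizer $Z$. The optimal payoff, if it exists, is unique, and its quantile (conditional on the factors) is
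\[
\barq(t)=\sup_{a\le t}\ \inf_{b>t}\ m(a,b).
\]
Here $m(a,b)$ is the constant payoff that matches average marginal utility to the average of $Z$ over the ranks in $(a,b)$. Nature ranks the states by $Z$, swaps certain pairs of ranks with explicit probabilities, and pays the quantile of the claim at the resulting rank. This claim is least favorable: an investor who is told its joint law with the market can do no better than the robust value. So the supremum and the infimum can be interchanged. In \cite[Section 2.2]{LXZ23} it is remarked that they cannot; Remark \ref{rem:xi} shows that the answer depends on the randomness available to nature.

We also prove existence when the payoff set is closed and bounded in probability and the claim-free dual value function is finite (Theorem \ref{existence}). In a complete market without factor information, $Z$ is a multiple of the pricing kernel, so the max--min formula solves the variational inequality of \cite{LXZ23} for general utilities. There we determine exactly which endowments admit an optimal payoff, and exactly when one exists for all claims (Theorems \ref{threshold} and \ref{allclaims}). The formula also solves the Lagrangian problem of \cite{CX26}.

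Our tools have several sources. Optimization over quantiles follows Schied \cite{S04} and He and Zhou \cite{HZ11}, and conditional comonotonicity comes from \cite{JN04,BRVW17}. Max--min formulas are classical in isotonic regression \cite{BBBB72}. Treating a monotonicity constraint level by level is the idea behind Toikka's generalized ironing \cite{T11} and the deterministic case of Bank and El Karoui \cite{BE04}. The rank swap is the inverse transform coupling of Jourdain and Margheriti \cite{JM20}, an explicit form of Strassen's theorem \cite{S65}; the latter is used in \cite{FX26} to describe attainable probability weightings. Our duality and compactness arguments are of the kind used in \cite{KS99,CSW01,KS03}. For general preferences in incomplete markets, Jouini and Kallal \cite{JK01} and Bernard and Sturm \cite{BS22} study the cost-efficiency of optimal payoffs. The new step is to use the ironed solution to build a claim under which the robust first-order conditions become classical ones.

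Section \ref{secpf} sets up the model, and Section \ref{secqf} contains the constructions on quantiles. The game is solved in Section \ref{secsol}. Section \ref{seccomplete} treats complete markets, and Section \ref{secconc} comments on pricing and on what remains open.

\section{Problem Formulation}\label{secpf}

We work on a probability space $(\Omega,\mathbf F,\bp)$ with sub-$\sigma$-fields $\cG\subseteq\FT\subseteq\mathbf F$. The field $\FT$ is the market information at maturity, and $\cG$ is generated by the market factors whose joint law with the claim is known. The spaces $L^0$, $L^1$, $L^\infty$ consist of $\FT$-measurable random variables (r.v.'s), and the subscript $+$ means nonnegative. Let $\setb$ be the set of $X\in L^\infty$ with $\operatorname{ess\,inf}X>0$.

The words increasing and decreasing are used in the weak sense, and RCI means right-continuous and increasing. An expectation is $-\infty$ whenever the negative part is not integrable. The supremum of an empty subset of $(0,\infty)$ is $0$. For $X$ with values in $[0,\infty]$ we write $X^{(n)}:=\min\{\max\{X,1/n\},n\}$.

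\subsection{Financial Market Model}

The market enters only through the set $\seta$ of nonnegative payoffs that the investor can superreplicate from her endowment.

\begin{assumption}\label{ass:market}
The set $\seta\subseteq L^0_+$ is convex and contains a constant $\delta>0$. It is solid: if $X\in L^0_+$ and $X\le X'\in\seta$, then $X\in\seta$.
\end{assumption}

In a complete market with an integrable pricing kernel $\rho>0$ and endowment $x>0$, such as that of \cite{LXZ23}, the set is
\begin{equation}\label{complete}
\seta=\{X\in L^0_+:\E[\rho X]\le x\}.
\end{equation}
For a semimartingale $S$ of stock prices and zero interest rate, it is
\begin{equation}\label{semimart}
\seta=\Big\{X\in L^0_+: X\le x+\int_0^T\pi\dd S\ \text{ for some $\pi$ with }\ x+\int_0^\cdot\pi\dd S\ge0\Big\}.
\end{equation}
If $S$ has an equivalent local martingale measure, this set is also closed and bounded in probability \cite[Proposition 3.1]{KS99}. Assumption \ref{ass:market} still holds if $\pi$ is restricted to a convex set containing $0$.

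\subsection{Investment Problem}

At maturity the investor also receives a claim $\pr$, of which she knows the conditional law given $\cG$. Let $\sety$ be the set of $\mathbf F$-measurable r.v.'s with that conditional law. Her problem is
\begin{equation}\label{problem}
V:=\sup_{X\in\seta}J(X),\qquad J(X):=\inf_{Y\in\sety}\E[u(X+Y)].
\end{equation}
Any portfolio that superreplicates an optimal $X$ is an optimal portfolio. The model of \cite{LXZ23} is the case of \eqref{complete} with trivial $\cG$. If $\cG=\FT$, there is no ambiguity.

\begin{assumption}\label{ass:claim}
\begin{enumerate}[(a)]
\item For some $\ell\in[-\infty,\infty)$, $u$ is continuously differentiable on $(\ell,\infty)$, and $u'$ is strictly decreasing with $u'(\infty)=0$. If $\ell$ is finite, $u(\ell)$ and $u'(\ell)$ denote the right limits, which may be infinite.
\item The claim is real valued, $\pr\ge\ell$, and $\E|u(c+\pr)|<\infty$ for every $c>0$.
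\item There are r.v.'s $\xi_1,\xi_2$, uniform on $(0,1)$, such that $\xi_1$, $\xi_2$ and $\FT$ are independent.
\end{enumerate}
\end{assumption}

Both assumptions are in force throughout. By concavity, (b) implies $\E[u'(c+\pr)]<\infty$ for all $c>0$. The functional $J$ is concave, and it is finite on $\setb$.

\begin{remark}
Parts (a) and (b) follow from \cite[Assumption 2.1]{LXZ23}. They also admit logarithmic and negative power utilities and, when $\ell=-\infty$, claims that are unbounded below. Part (c) can always be arranged by enlarging the space. This leaves the problem of \cite{LXZ23} unchanged, because there $J(X)$ depends only on the laws of $X$ and $\pr$.
\end{remark}

\section{Quantile Formulation}\label{secqf}

Let $g:(0,1)\to\R$ be the RCI quantile function of the conditional law of $\pr$ given $\cG$, and put
\[
f(c,t):=u'(c+g(t)),\qquad c>0.
\]
These are $\cG$-measurable random functions, and they are deterministic if $\cG$ is trivial. Almost surely, $f(c,\cdot)$ is integrable for all $c>0$.

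\subsection{The worst case for a given payoff}

For $X\in L^0_+$ and $Y\in\sety$, Tonelli's theorem gives
\begin{multline}\label{layer}
\E[u(X+Y)]=\E[u(1+\pr)]+\int_1^\infty\E\big[u'(c+Y)\one_{X>c}\big]\dd c\\
-\int_0^1\E\big[u'(c+Y)\one_{X\le c}\big]\dd c,
\end{multline}
where the value is $-\infty$ exactly when the last integral diverges. Replacing $X$ by $X^{(n)}$ restricts both integrals to $(1/n,n)$. Hence
\begin{equation}\label{trunc}
\E[u(X^{(n)}+Y)]\to\E[u(X+Y)]\quad\text{if }\ \E[u(X+Y)]>-\infty.
\end{equation}
The next lemma is a conditional form of \cite[Lemma 3.2]{LXZ23}.

\begin{lemma}\label{comon}
Let $W$ be uniform on $(0,1)$ and independent of $\cG$. Suppose $X\in L^0_+$ equals $Q(W)$ for a $\cG$-measurable increasing random function $Q$. Then $g(W)\in\sety$ and $J(X)=\E[u(X+g(W))]$.
\end{lemma}

\begin{proof}
Clearly $g(W)\in\sety$. Fix $c>0$ and let $s=\bp(X\le c\mid\cG)$, so that $\{X>c\}=\{W>s\}$ a.s. Since $f(c,\cdot)$ is decreasing, the Hardy--Littlewood inequality gives
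\[
\E\big[u'(c+Y)\one_{X>c}\mid\cG\big]\ge\int_s^1f(c,t)\dd t,\qquad Y\in\sety,
\]
with equality for $Y=g(W)$. Moreover, $\E[u'(c+Y)]$ does not depend on $Y$. Thus $g(W)$ minimizes the first integral in \eqref{layer} and maximizes the second.
\end{proof}

\subsection{A max--min formula}

For the rest of this section, fix a realization of $g$ and a decreasing, right-continuous, integrable function $z:(0,1)\to[0,\infty)$, with $z(0):=z(0+)$. One should think of $z(t)$ as the state price at rank $t$. For $0\le a<b\le1$ and $0\le t<1$ define
\begin{align}
m(a,b)&:=\sup\Big\{c>0:\int_a^bf(c,s)\dd s>\int_a^bz(s)\dd s\Big\},\label{mdef}\\
\barq(t)&:=\sup_{0\le a\le t}\ \inf_{t<b\le1}\ m(a,b)\in[0,\infty].\label{maxmin}
\end{align}
So $m(a,b)$ is the value of $c>0$ that makes the two integrals equal, if there is one. The net gain from raising the payoff through the level $c$ at all ranks above $t$ is
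\[
H_c(t):=\int_t^1\big[f(c,s)-z(s)\big]\dd s .
\]
It is jointly continuous on $(0,\infty)\times[0,1]$. Let $\tau(c)$ be the largest maximizer of $H_c$ on $[0,1]$.

The following lemma uses only that $f(c,\cdot)$ is integrable and that $f(\cdot,t)$ is continuous and strictly decreasing to $0$.

\begin{lemma}\label{levels}
\begin{enumerate}[(i)]
\item If $c<c'$, no maximizer of $H_c$ exceeds a maximizer of $H_{c'}$. The maximizer of $H_c$ is unique for all but countably many $c$. The function $\tau$ is RCI, and $\tau(c-)$ maximizes $H_c$.
\item $\barq(t)=\sup\{c>0:\tau(c)\le t\}$. In particular $\barq$ is RCI, $\barq\le c$ on $[0,\tau(c))$, and $\barq>c$ on $(\tau(c),1)$.
\item If $\barq(t)=\infty$, then $z=0$ on $[t,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $t$ maximizes $H_c$, $t'$ maximizes $H_{c'}$ and $t'<t$. Then
\[
\int_{t'}^tf(c,s)\dd s\le\int_{t'}^tz(s)\dd s\le\int_{t'}^tf(c',s)\dd s,
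\]
which contradicts $f(c',\cdot)<f(c,\cdot)$. So the open intervals between the smallest and largest maximizers of $H_c$ are disjoint for different $c$, and only countably many are nonempty. By continuity, $\tau(c-)$ and $\tau(c+)$ maximize $H_c$. Since $\tau(c+)\ge\tau(c)$, these two are equal.

(ii) For $c>0$ we have $c<m(a,b)$ if and only if $H_c(a)>H_c(b)$. If $c<\barq(t)$, some $a\le t$ therefore satisfies $H_c(a)>H_c(b)$ for all $b>t$, so $\tau(c)\le t$. Conversely, if $\tau(c)\le t$, then $c<m(\tau(c),b)$ for all $b>t$, so $c\le\barq(t)$. This proves the formula. The other statements follow because $\tau$ is RCI.

(iii) Here $\tau(c)\le t$ for all $c$. From $H_c(\tau(c))\ge H_c(1)=0$ we get $\int_t^1z\dd s\le\int_0^1f(c,s)\dd s$, which tends to $0$ as $c\to\infty$.
\end{proof}

Let $I(y):=\inf\{v>\ell:u'(v)\le y\}$ be the inverse of marginal utility, with $I(0)=\infty$, and set
\[
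w(t):=u'\big(\barq(t)+g(t)\big),\qquad \Delta:=z-w,\qquad G(t):=\int_t^1\Delta(s)\dd s .
\]

\begin{proposition}[Optimality conditions]\label{kkt}
\begin{enumerate}[(i)]
\item The function $w$ is decreasing and integrable, and $G\ge0$ on $[0,1]$.
\item $\barq$ is constant on every interval on which $G>0$. The constant is $0$ if the interval contains $0$.
\item If $0\le s<t<1$ and $\barq(s)<\barq(t)$, then $z(s)>z(t)$ and
\[
\barq(t)-\barq(s)\le I(z(t))-I(z(s)).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Call an open interval $(a,b)\neq\emptyset$ a \emph{block} if it is the interior of a level set $\{\barq=c\}$, $c\in[0,\infty]$. We claim that on every block
\begin{equation}\label{block}
\int_t^b\Delta\dd s\ge0\quad\text{for }t\in[a,b],\qquad\text{and}\qquad\int_a^b\Delta\dd s=0\quad\text{if }c>0 .
\end{equation}
If $0<c<\infty$, then $a=\tau(c-)$ and $b=\tau(c)$ both maximize $H_c$, and $\int_t^b\Delta\dd s=H_c(b)-H_c(t)$. If $c=\infty$, then $z=w=0$ on the block. If $c=0$, then $a=0$ and $b=\tau(0+)$. For $t\le b$ and $\ep>0$, the inequality $H_\ep(t)\le H_\ep(\tau(\ep))$ gives
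\[
\int_t^bf(\ep,s)\dd s\le\int_t^{\tau(\ep)}f(\ep,s)\dd s\le\int_t^{\tau(\ep)}z(s)\dd s .
\]
Letting $\ep\downarrow0$ completes the proof of \eqref{block}.

Next, let $t\in(0,1)$ be neither in a block nor an endpoint of one. Then $c=\barq(t)\in(0,\infty)$ and $t=\tau(c)$. If $g$ and $z$ are continuous at $t$, it follows that $\Delta(t)=H_c'(t)=0$. So $\Delta=0$ a.e.\ outside the blocks.

Together with \eqref{block}, this shows that $\int_0^1w\dd s\le\int_0^1z\dd s$ and $G\ge0$. It also shows that $G$ vanishes at every point of $(0,1)$ outside the blocks, and that $G(0)=0$ unless there is a block at level $0$. The blocks are disjoint open intervals and $\barq+g$ is increasing, so (i) and (ii) follow.

For (iii), take $\barq(s)<c_1<c_2<\barq(t)$ and put $t_i=\tau(c_i)$. Then $s<t_1\le t_2\le t$. The right derivative of $H_{c_2}$ at $t_2$ is nonpositive, and the left derivative of $H_{c_1}$ at $t_1$ is nonnegative. Hence
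\[
z(t)\le z(t_2)\le u'\big(c_2+g(t_2)\big)<u'\big(c_1+g(t_1-)\big)\le z(t_1-)\le z(s).
\]
Thus $I(z(t))\ge c_2+g(t_2)$ and $I(z(s))\le c_1+g(t_1-)$, so $I(z(t))-I(z(s))\ge c_2-c_1$. Now let $c_1\downarrow\barq(s)$ and $c_2\uparrow\barq(t)$.
\end{proof}

\subsection{Swapping ranks}

Inside a block, marginal utility $w$ need not equal the state price $z$. If nature paid $g(t)$ at rank $t$, an investor who knew this could profit from the difference. We remove the difference by mixing ranks within blocks. The construction is that of \cite{JM20}, applied to $z$ and $w$. We give the proof because we need to know that it preserves $\barq$.

Define
\[
\Psi_\pm(t):=\int_t^1\Delta^\pm(s)\dd s,\qquad t_\pm(r):=\min\{t\in[0,1]:\Psi_\pm(t)\le r\},\quad r\ge0,
\]
and the sets $S_-:=\{\Delta<0\}$ and $S_+:=\{\Delta>0,\ \Psi_+<\Psi_-(0)\}$. The partner of a rank $t\in S_\pm$ and its swap probability are
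\begin{equation}\label{swapdef}
\phi(t):=t_\mp\big(\Psi_\pm(t)\big),\qquad p(t):=\frac{z(t)-w(t)}{w(\phi(t))-w(t)} .
\end{equation}
Outside $S_+\cup S_-$ put $\phi(t)=t$ and $p(t)=0$. Do the same wherever \eqref{swapdef} fails to give $\phi(t)\in(0,1)$ and $p(t)\in[0,1]$; the proof below shows that this is a null set.

\begin{proposition}\label{swap}
\begin{enumerate}[(i)]
\item $\barq\circ\phi=\barq$ a.e.
\item $\int_0^1\big[(1-p)k+p\,(k\circ\phi)\big]\dd t=\int_0^1k\dd t$ for every bounded Borel function $k$.
\item $(1-p)w+p\,(w\circ\phi)\le z$ a.e., with equality a.e.\ on $\{\barq>0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\Psi_+-\Psi_-=G\ge0$. For $0<r<\Psi_-(0)$, therefore, $t_\pm(r)\in(0,1)$ and $\Psi_\pm(t_\pm(r))=r$. Since $t_\pm(r)>t$ if and only if $r<\Psi_\pm(t)$, the map $t_\pm$ sends Lebesgue measure on $(0,\Psi_-(0))$ to $|\Delta|\one_{S_\pm}\dd t$. So a property of $t_\pm(r)$ holds for a.e.\ $r$ exactly when it holds a.e.\ on $S_\pm$.

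For a.e.\ $r$, the points $t_\pm=t_\pm(r)$ lie in $S_\pm$ and are the only solutions of $\Psi_\pm=r$. Fix such an $r$. Then $t_-<t_+$. On $[t_-,t_+]$ we have $\Psi_+\ge r\ge\Psi_-$, with at least one strict inequality at each point. Thus $G>0$ there, and Proposition \ref{kkt} gives $\barq(t_-)=\barq(t_+)$. Moreover,
\[
w(t_-)>z(t_-)\ge z(t_+)>w(t_+).
\]
With $\gamma(r):=w(t_-)-w(t_+)$, formula \eqref{swapdef} now reads $\phi(t_\pm)=t_\mp$ and $p(t_\pm)=|\Delta(t_\pm)|/\gamma(r)\in(0,1)$. This proves (i). Changing variables,
\[
\int_{S_\pm}p\,(k\circ\phi-k)\dd t=\int_0^{\Psi_-(0)}\frac{k(t_\mp(r))-k(t_\pm(r))}{\gamma(r)}\dd r .
\]
The integrals for the two signs cancel, which proves (ii).

In (iii), equality holds a.e.\ on $S_+\cup S_-$ by the definition of $p$, and it holds on $\{\Delta=0\}$. At a.e.\ other point $t$ we have $p(t)=0$, $w(t)<z(t)$ and $\Psi_+(t)>\Psi_-(0)$. Then $G\ge\Psi_+(t)-\Psi_-(0)>0$ on $[0,t]$, so $\barq(t)=0$ by Proposition \ref{kkt}.
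\end{proof}

\section{Solution}\label{secsol}

We attach a payoff $X_Z$ and a claim $Y_Z$ to every $Z\in L^1_+$, and then select $Z$ by duality.

\subsection{The candidate strategies}

Given $Z\in L^1_+$, let $\barf(y):=\bp(Z>y\mid\cG)$ be a regular version, and put
\[
z(t):=\inf\{y\ge0:\barf(y)\le t\}.
\]
We apply Section \ref{secqf} to $(g,z)$ for each $\omega$. All the resulting functions are jointly measurable for $\cG$ and the Borel field. Indeed, $\tau(c)$ is the largest maximizer of a continuous random function, and the supremum in Lemma \ref{levels}(ii) may be taken over rational $c$. The remaining objects arise by integration, monotone inversion and composition.

The distributional transform $U:=\barf(Z)+\xi_1\big(\barf(Z-)-\barf(Z)\big)$ is uniform on $(0,1)$ given $\cG$ and satisfies $z(U)=Z$ a.s.\ (see \cite{R09}). Define
\begin{equation}\label{XZYZ}
X_Z:=\barq\big(\barf(Z)\big),\qquad Y_Z:=g(U'),\qquad
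U':=\begin{cases}\phi(U),&\xi_2\le p(U),\\ U,&\xi_2>p(U).\end{cases}
\end{equation}
The r.v.\ $X_Z$ is $\FT$-measurable and takes values in $[0,\infty]$.

\begin{lemma}\label{foc}
We have $Y_Z\in\sety$ and $X_Z=\barq(U)=\barq(U')$. The equality $J(X)=\E[u(X+Y_Z)]$ holds for $X=X_Z^{(n)}$, and for $X=X_Z$ if $X_Z$ is finite. Furthermore,
\begin{equation}\label{eq:foc}
\E\big[u'(X_Z+Y_Z)\mid\FT\big]\le Z,\quad\text{with equality on }\{X_Z>0\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\barf(Z)\le U$, we have $Z=z(U)\le z(\barf(Z))\le Z$. Proposition \ref{kkt}(iii) then gives $X_Z=\barq(U)$. By Proposition \ref{swap}(i) and (ii), $\barq(U')=\barq(U)$ and $U'$ is uniform given $\cG$. So Lemma \ref{comon} applies with $W=U'$. Finally, $u'(X_Z+Y_Z)=w(U')$, and Proposition \ref{swap}(iii) gives
\[
\E\big[w(U')\mid\FT\vee\sigma(\xi_1)\big]=(1-p(U))\,w(U)+p(U)\,w(\phi(U))\le z(U)=Z,
\]
with equality on $\{X_Z>0\}$. Conditioning on $\FT$ yields \eqref{eq:foc}.
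\end{proof}

The dual functional is
\begin{equation}\label{Ddef}
D(Z):=\E[u(1+\pr)]+\int_0^\infty\E\Big[\max_{0\le t\le1}H_c(t)-u'(c+\pr)\one_{c<1}\Big]\dd c .
\end{equation}
The integrand is at least $-\E[Z]\one_{c<1}$, so $D(Z)\in(-\infty,\infty]$.

\begin{lemma}\label{lagr}
Let $Z\in L^1_+$.
\begin{enumerate}[(i)]
\item $D(Z)=\lim_n\big\{J(X_Z^{(n)})-\E[ZX_Z^{(n)}]\big\}=\sup_{X\in\setb}\{J(X)-\E[ZX]\}$.
\item If $X\in L^0_+$ and $\E[ZX]<\infty$, then $\E[u(X+Y_Z)]\le D(Z)+\E[ZX]$. When $D(Z)<\infty$, equality implies $X=X_Z$.
\item If $X_Z$ is finite and $\E[ZX_Z]<\infty$, then $J(X_Z)=D(Z)+\E[ZX_Z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_c:=\E[u'(c+Y_Z)\mid\FT]$, in the jointly measurable version obtained by integrating out $\xi_1$ and $\xi_2$. Since $u'$ is strictly decreasing, \eqref{eq:foc} shows that, for $c>0$,
\begin{equation}\label{sign}
M_c>Z\ \text{ on }\{c<X_Z\},\quad M_c=Z\ \text{ on }\{c=X_Z\},\quad M_c<Z\ \text{ on }\{c>X_Z\}.
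\end{equation}
For an $\FT$-measurable $X$ with values in $[0,\infty]$, put $L_n(X):=\E[u(X^{(n)}+Y_Z)-ZX^{(n)}]$. By Fubini's theorem,
\[
L_n(X)=\E[u(1/n+\pr)]-\frac{\E[Z]}n+\int_{1/n}^n\E\big[(M_c-Z)\one_{X>c}\big]\dd c .
\]
Lemmas \ref{levels} and \ref{foc} give $\{X_Z>c\}=\{U>\tau(c)\}=\{U'>\tau(c)\}$ a.s. Therefore
\[
\E\big[(M_c-Z)\one_{X_Z>c}\big]=\E\big[f(c,U')\one_{U'>\tau(c)}-z(U)\one_{U>\tau(c)}\big]=\E\big[\max_tH_c(t)\big].
\]
As $\E[u(1/n+\pr)]=\E[u(1+\pr)]-\int_{1/n}^1\E[u'(c+\pr)]\dd c$, we get $L_n(X_Z)\to D(Z)$. By Lemma \ref{foc} this is the first equality in (i).

By \eqref{sign}, the difference $L_n(X_Z)-L_n(X)$ increases to
\[
R(X):=\E\int_0^\infty|M_c-Z|\,\big|\one_{X_Z>c}-\one_{X>c}\big|\dd c,
\]
and $R(X)=0$ if and only if $X=X_Z$ a.s. If $X\in L^0_+$, $\E[ZX]<\infty$ and $\E[u(X+Y_Z)]>-\infty$, then \eqref{trunc} yields
\begin{equation}\label{gap}
D(Z)=\E[u(X+Y_Z)]-\E[ZX]+R(X).
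\end{equation}
This proves (ii), which is trivial when $\E[u(X+Y_Z)]=-\infty$. The second equality in (i) follows from (ii), since $X_Z^{(n)}\in\setb$. Finally, $\E[M_c\one_{X_Z\le c}]\le\E[Z]$ by \eqref{sign}. Under the hypotheses of (iii), \eqref{layer} thus gives $\E[u(X_Z+Y_Z)]>-\infty$, and \eqref{gap} applies to $X=X_Z$.
\end{proof}

\subsection{The dual problem}

For $Z\in L^1_+$ let $\Gamma(Z):=\sup_{X\in\seta}\E[ZX]$.

\begin{proposition}\label{duality}
We have
\begin{equation}\label{dual}
V=\min_{Z\in L^1_+}\big\{D(Z)+\Gamma(Z)\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{lagr}(ii) gives $V\le D(Z)+\Gamma(Z)$ for every $Z$. So we may assume $V<\infty$. Note that $V\ge J(\delta)>-\infty$. If $X,X'\in L^\infty$ are at least $\ep>0$, then
\begin{equation}\label{Jcont}
|J(X)-J(X')|\le\sup_{Y\in\sety}\E\big[u'(\ep+Y)\,|X-X'|\big].
\end{equation}
In particular $J$ is norm continuous on $\setb$. Consider the convex sets
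\begin{gather*}
\{(X,r):X\in\setb,\ r<J(X)\},\\
\{(X'-N,r'):X'\in\seta\cap L^\infty,\ N\in L^\infty_+,\ r'\ge V\}.
\end{gather*}
The first is open in $L^\infty\times\R$, and they are disjoint because $\seta$ is solid. By the Hahn--Banach theorem there is a nonzero $(\mu,\beta)\in(L^\infty)^*\times\R$ with
\[
\beta r-\mu(X)\le\beta r'-\mu(X'-N)
\]
for all points of the two sets. Letting $r'$ and $N$ grow shows that $\beta\ge0$ and $\mu\ge0$. If $\beta=0$, the choice $X=\delta/2$, $X'=\delta$, $N=0$ gives $\mu(1)=0$ and hence $\mu=0$, which is excluded. So we may take $\beta=1$, and
\begin{equation}\label{sep}
J(X)-\mu(X)+\mu(X')\le V,\qquad X\in\setb,\ X'\in\seta\cap L^\infty .
\end{equation}

By the Yosida--Hewitt theorem \cite{YH52}, $\mu(X)=\E[ZX]+\mu_s(X)$, where $Z\in L^1_+$, $\mu_s\ge0$, and there are $E_k\in\FT$ with $\bp(E_k)\to0$ and $\mu_s(\one_{E_k^c})=0$. Given $X\in\setb$ and $0<\ep\le\operatorname{ess\,inf}X$, set $X_k=X\one_{E_k^c}+\ep\one_{E_k}$. Then $\mu(X_k)\le\E[ZX]+\ep\mu_s(1)$. The r.v.'s $u'(\ep+Y)$, $Y\in\sety$, share one integrable law, so \eqref{Jcont} gives $J(X_k)\to J(X)$. Apply \eqref{sep} to $X_k$, let $k\to\infty$ and then $\ep\downarrow0$. We obtain
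\[
J(X)-\E[ZX]+\E[ZX']\le V .
\]
Now take suprema over $X$ and $X'$. By Lemma \ref{lagr}(i), solidity and monotone convergence, $D(Z)+\Gamma(Z)\le V$.
\end{proof}

\subsection{Characterization of solution}

We can now state the main result.

\begin{theorem}[Solution of the game]\label{main}
Let Assumptions \ref{ass:market} and \ref{ass:claim} hold, and suppose $V<\infty$. Let $X_Z$ and $Y_Z$ be given by \eqref{maxmin}, \eqref{swapdef} and \eqref{XZYZ}.
\begin{enumerate}[(1)]
\item The dual problem \eqref{dual} has a minimizer, and
\[
\sup_{X\in\seta}\ \inf_{Y\in\sety}\E[u(X+Y)]=\min_{Y\in\sety}\ \sup_{X\in\seta}\E[u(X+Y)].
\]
For every dual minimizer $Z$, the minimum on the right is attained at $Y_Z$.
\item A payoff $X^*\in\seta$ is optimal for \eqref{problem} if and only if there is $Z\in L^1_+$ with
\begin{equation}\label{char}
X^*=X_Z\qquad\text{and}\qquad\E[ZX^*]=\Gamma(Z)<\infty .
\end{equation}
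\item There is at most one optimal payoff $X^*$. If it exists, then \eqref{char} holds for every dual minimizer $Z$, and $(X_Z,Y_Z)$ is a saddle point:
\[
\E[u(X+Y_Z)]\le\E[u(X_Z+Y_Z)]\le\E[u(X_Z+Y)],\qquad X\in\seta,\ Y\in\sety .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z$ be a dual minimizer, which exists by Proposition \ref{duality}. Both $D(Z)$ and $\Gamma(Z)$ are finite. For every $X\in\seta$, Lemma \ref{lagr}(ii) gives
\begin{equation}\label{chain}
J(X)\le\E[u(X+Y_Z)]\le D(Z)+\E[ZX]\le D(Z)+\Gamma(Z)=V.
\end{equation}
On the other hand, $\sup_{X\in\seta}\E[u(X+Y)]\ge V$ for every $Y\in\sety$. This proves (1).

If $X^*$ is optimal, then \eqref{chain} holds with equalities at $X=X^*$. Hence $\E[ZX^*]=\Gamma(Z)$, and $X^*=X_Z$ by Lemma \ref{lagr}(ii). Also $\E[u(X_Z+Y_Z)]=J(X_Z)=V$, which together with \eqref{chain} gives the saddle point inequalities. This proves (3) and the necessity in (2).

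Conversely, suppose \eqref{char} holds for some $Z\in L^1_+$. By Lemma \ref{lagr}(iii) and Proposition \ref{duality}, $J(X^*)=D(Z)+\Gamma(Z)\ge V$. So $X^*$ is optimal.
\end{proof}

\begin{remark}\label{rem:xi}
Assumption \ref{ass:claim}(c) cannot be omitted from the minimax identity. Let $\Omega$ consist of two equally likely states, with $\mathbf F=\FT$ the power set and $\cG$ trivial. In \eqref{complete} take $\rho=x=1$, and let $\pr$ take the values $0$ and $1$. Any known $Y\in\sety$ can be hedged perfectly, which gives $u(3/2)$. The robust value is only $\frac12u(1)+\frac12u(2)$.
\end{remark}

We turn to existence. Fix $c_0>\max\{\ell,0\}$ and define, for $v,y\ge0$,
\[
u_0(v):=u(c_0+v)-u(c_0),\qquad\tilde u(y):=\sup_{v\ge0}\{u_0(v)-yv\}\ge0 .
\]
By monotonicity and concavity,
\begin{equation}\label{upper}
u(X+Y)\le u_0(X)+u(c_0+Y^+),\qquad X\in L^0_+,\ Y\in\sety,
\end{equation}
and the last term is integrable.

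\begin{theorem}[Existence]\label{existence}
In addition to Assumptions \ref{ass:market} and \ref{ass:claim}, suppose that $\seta$ is closed and bounded in probability, and that
\begin{equation}\label{KS}
\text{for every $\ep>0$ there is $Z\in L^1_+$ with $\Gamma(Z)\le\ep$ and $\E[\tilde u(Z)]<\infty$.}
\end{equation}
Then $V<\infty$, the problem \eqref{problem} has a unique optimal payoff, and the game has a saddle point.
\end{theorem}

\begin{proof}
With $Z$ as in \eqref{KS}, we have $\E[u_0(X)\one_E]\le\E[\tilde u(Z)\one_E]+\ep$ for every $X\in\seta$ and every event $E$. So $\{u_0(X):X\in\seta\}$ is uniformly integrable, and $V<\infty$ by \eqref{upper}.

Take a maximizing sequence. Every sequence in $L^0_+$ has forward convex combinations that converge a.s.\ in $[0,\infty]$, and the limit is finite if the convex hull of the sequence is bounded in probability \cite[Lemma A1.1]{DS94}. We thus obtain $X_n\in\seta$ converging a.s.\ to some $X^*\in\seta$. By concavity, $J(X_n)\to V$. For each $Y\in\sety$, the positive parts of $u(X_n+Y)$ are uniformly integrable by \eqref{upper}. Fatou's lemma gives
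\[
\E[u(X^*+Y)]\ge\limsup_n\E[u(X_n+Y)]\ge V .
\]
So $X^*$ is optimal, and Theorem \ref{main} applies.
\end{proof}

Condition \eqref{KS} involves neither the claim nor $\cG$. It holds with $Z=0$ if $u$ is bounded above. In the market \eqref{semimart} it says that the claim-free dual value function is finite everywhere, which is the condition of Kramkov and Schachermayer \cite{KS03}.

\section{A Special Case of Complete Markets}\label{seccomplete}

Throughout this section $\cG$ is trivial and $\seta$ is given by \eqref{complete}. Then $\Gamma(Z)=x\operatorname{ess\,sup}(Z/\rho)$. Since $D$ is decreasing by Lemma \ref{lagr}(i), some dual minimizer has the form $\lam\rho$, and
\begin{equation}\label{dual1}
V=\min_{\lam\ge0}\{D(\lam\rho)+\lam x\}.
\end{equation}
For $Z=\lam\rho$ we have $z=\lam\varrho$, where $\varrho(t):=\inf\{y\ge0:\bp(\rho>y)\le t\}>0$.

Parts (i) and (ii) of Proposition \ref{kkt} now show that \eqref{maxmin} solves the equation $\min\{\barq{}',G\}=0$ of \cite[Theorem 4.5]{LXZ23}, for every $\lam>0$. The tail condition in that paper is $u'(g(t))/\varrho(t)\to0$ as $t\downarrow0$. It makes $\Delta>0$ near $0$, so that $G(0)>0$, and we recover the boundary condition $\barq(0)=0$.

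It remains to decide when the budget can be met. The claim-free case is studied in \cite{KS99,JXZ08}. Put
\[
\lam_*:=\inf\{\lam>0:\E[\tilde u(\lam\rho)]<\infty\},\qquad\kappa(\lam):=\E[\rho X_{\lam\rho}]\in[0,\infty],
\]
and let $I_0(y):=(I(y)-c_0)^+$, which attains the supremum in $\tilde u(y)$ for $y>0$. The next lemma extends \cite[Theorem 3.3 and Lemma 4.2]{LXZ23} to our assumptions.

\begin{lemma}\label{wellposed}
For $\lam>0$, $D(\lam\rho)<\infty$ if and only if $\E[\tilde u(\lam\rho)]<\infty$. Hence, for every $x>0$, $V<\infty$ if and only if $\lam_*<\infty$.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{upper} and Lemma \ref{lagr}(i). For necessity, choose $c_1>0$ with $c_1+g(1/2)\ge c_0$, and let $q_n=\min\{I_0(z),n\}$. Apply Lemmas \ref{comon} and \ref{lagr}(i) to $X=c_1+\min\{I_0(\lam\rho),n\}=c_1+q_n(U)$. This gives
\begin{multline*}
D(\lam\rho)\ge\int_0^{1/2}u(c_1+g)\dd t+\tfrac12u(c_0)-\big(c_1+I_0(z(\tfrac12))\big)\lam\E[\rho]\\
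+\int_{1/2}^1\big[u_0(q_n)-zq_n\big]\dd t .
\end{multline*}
The last integral increases to $\int_{1/2}^1\tilde u(z)\dd t$. This is at least $\frac12\E[\tilde u(\lam\rho)]$, because $\tilde u(z(t))$ is nonnegative and increasing in $t$. The second assertion follows from \eqref{dual1}.
\end{proof}

\begin{theorem}[Solvable endowments]\label{threshold}
In the setting of this section, suppose $\lam_*<\infty$. The problem \eqref{problem} has an optimal payoff if and only if $x\le\kappa(\lam_*)$. In that case $\kappa(\lam)=x$ has a solution $\lam>0$, and the optimal payoff is $X_{\lam\rho}$. If $\lam_*=0$, then $\kappa(\lam_*)=\infty$.
\end{theorem}

\begin{proof}
For $\lam=0$ we have $\barq\equiv\infty$, so $\kappa(0)=\infty$. Write $\tau_\lam$ for the function $\tau$ associated with $z=\lam\varrho$. By Lemma \ref{levels}(ii),
\begin{equation}\label{kappa}
\kappa(\lam)=\int_0^\infty\int_{\tau_\lam(c)}^1\varrho(t)\dd t\dd c .
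\end{equation}
The argument for Lemma \ref{levels}(i) shows that $\tau_\lam(c)$ increases with $\lam$. Fix $\lam\ge0$. For all but countably many $c$ the maximizer of $H_c$ is unique, and then $\tau_{\lam'}(c)\to\tau_\lam(c)$ as $\lam'\to\lam$. By monotone convergence, $\kappa$ is decreasing and right-continuous on $[0,\infty)$.

For $\lam>\lam'>\lam_*$, test the supremum in Lemma \ref{lagr}(i) for $Z=\lam'\rho$ with $X^{(n)}_{\lam\rho}$. Letting $n\to\infty$ gives
\[
\infty>D(\lam'\rho)\ge D(\lam\rho)+(\lam-\lam')\kappa(\lam).
\]
So $\kappa$ is finite on $(\lam_*,\infty)$, and it is continuous there by dominated convergence. Since $H_c(\tau_\lam(c))\ge0$, the inner integral in \eqref{kappa} is at most $\E[u'(c+\pr)]/\lam$. Dominated convergence gives $\kappa(\infty)=0$.

Thus every $x\le\kappa(\lam_*)$ equals $\kappa(\lam)$ for some $\lam>0$. Then $X_{\lam\rho}\in\seta$ satisfies \eqref{char} and is optimal. Conversely, suppose an optimal payoff exists, and let $\lam$ attain the minimum in \eqref{dual1}. By Theorem \ref{main}(3), $X_{\lam\rho}$ is finite, so $\lam>0$, and $\kappa(\lam)=x$. Lemma \ref{wellposed} gives $\lam\ge\lam_*$, so $x\le\kappa(\lam_*)$.
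\end{proof}

The number $\lam_*$ does not depend on the claim, but $\kappa(\lam_*)$ does. To decide when it is infinite for all claims, let $h:=u_0\circ I_0$ on $(0,\infty)$, and let $\check h$ be the largest convex minorant of $h$. The function $h$ is continuous and vanishes on $[u'(c_0),\infty)$, and $0\le\tilde u\le\check h\le h$.

\begin{theorem}[Solvability for all claims]\label{allclaims}
In the setting of this section, suppose $\lam_*<\infty$.
\begin{enumerate}[(1)]
\item If $\lam_*=0$, or if $\lam_*>0$ and $\E[\check h(\lam_*\rho)]=\infty$, then \eqref{problem} has an optimal payoff for every $x>0$ and every claim satisfying Assumption \ref{ass:claim}.
\item Otherwise there is such a claim, bounded below, for which \eqref{problem} has no optimal payoff at any $x>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{threshold} we may assume $\lam_*>0$. Take $Z=\lam_*\rho$.

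(1) Suppose $\kappa(\lam_*)<\infty$ for some claim. Then $J(X_Z)>-\infty$ by Lemma \ref{lagr}(iii), and $J(X_Z)<\infty$ by Lemma \ref{wellposed}. So $u(\barq+g)$ is integrable. Since $z$ and $w$ are decreasing and $G\ge0$, we have, for all $k>0$,
\[
\int_0^1(k-z)^+\dd s=\max_t\int_t^1(k-z)\dd s\le\max_t\int_t^1(k-w)\dd s=\int_0^1(k-w)^+\dd s .
\]
The convex function $\check h$ vanishes for large arguments, so it is an integral of the functions $(k-\cdot)^+$ against a positive measure. Hence
\[
\E[\check h(Z)]\le\int_0^1\check h(w)\dd s\le\int_0^1h(w)\dd s=\int_0^1\big(u(\barq+g)-u(c_0)\big)^+\dd s<\infty,
\]
contrary to the hypothesis. So $\kappa(\lam_*)=\infty$, and Theorem \ref{threshold} applies.

(2) Since $\lam_*>0$, $\tilde u$ is unbounded, so $\check h(0+)=\infty$. The function $\check h$ is affine on each component of the open set $\{\check h<h\}$. Each component therefore has both endpoints in $(0,\infty)$, and $h=\check h$ at them. If $Z$ lies in a component, use $\xi_2$ to move it to one of the two endpoints while preserving its conditional mean. Otherwise leave it unchanged. The resulting r.v.\ $N$ satisfies
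\[
\E[N\mid\FT\vee\sigma(\xi_1)]=Z,\qquad\E[h(N)]=\E[\check h(Z)]<\infty .
\]
Put $\pr:=c_0+I_0(N)\ge c_0$. Then $u(\pr)=u(c_0)+h(N)$ is integrable, so Assumption \ref{ass:claim} holds. Also $u'(\pr)\le N$, and the Hardy--Littlewood inequality gives
\[
\int_t^1u'(g)\dd s\le\E[u'(\pr)\one_{U>t}]\le\E[N\one_{U>t}]=\int_t^1z\dd s .
\]
Thus $H_c(t)<0$ for all $c>0$ and $t<1$. It follows that $\barq\equiv0$ and $\kappa(\lam_*)=0$, and Theorem \ref{threshold} completes the proof.
\end{proof}

\begin{remark}
Case (2) can occur even though the claim-free problem is solvable for every $x$. For $n\ge1$ let $y_n=4^{-n}$, and let $\bp(\rho=y_n)$ be proportional to $2^{-n^2}$. Let $\nu$ be Lebesgue measure on $(0,1)$ plus, for each $n$, a mass $2^{n^2}$ spread uniformly over $[y_n,(1+2^{-n})y_n]$. Choose $u$ with $\ell=0$, $c_0=u'(1)=1$ and $I_0(y)=\int_y^1s^{-1}\nu(\mathrm ds)$ for $y\le1$. Then $h(y)=\nu((y,1))$ and $\tilde u(y)=\int_y^1(1-y/s)\,\nu(\mathrm ds)$.

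For $\lam<1$ we have $\tilde u(\lam y_n)\ge(1-\lam)2^{n^2}$. The chord of $h$ between $y_n/2$ and $(1+2^{-n})y_n$ gives $\check h(y_n)\le2^{n^2-n+1}+1+\sum_{k<n}2^{k^2}$. Hence $\E[\check h(\rho)]<\infty$ and $\lam_*=1$. However, $y_nI_0(y_n)\ge2^{n^2-1}$, so $\kappa(1)\ge\E[\rho I_0(\rho)]=\infty$ when $\pr=0$.
\end{remark}

Finally, consider the $\alpha$-robust criterion of Chen and Xu \cite{CX26}, with $\alpha\in[0,1]$. Their Lagrangian problem is to maximize
\begin{equation}\label{alpha}
\int_0^1\Big[(1-\alpha)u\big(Q(t)+g(t)\big)+\alpha u\big(Q(t)+g(1-t)\big)-\lam\varrho(t)Q(t)\Big]\dd t
\end{equation}
over RCI functions $Q:(0,1)\to[0,\infty)$. The hypotheses below include their utilities and claims.

\begin{proposition}
Suppose $u$ is bounded above, $\E[u(\pr)]>-\infty$ and $\lam>0$. The unique maximizer of \eqref{alpha} is given by \eqref{mdef} and \eqref{maxmin}, with $z=\lam\varrho$ and
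\[
f(c,t)=(1-\alpha)u'(c+g(t))+\alpha u'(c+g(1-t)).
\]
\end{proposition}

\begin{proof}
Lemma \ref{levels} applies to this $f$, and $\barq$ is finite because $z>0$. By Tonelli's theorem, \eqref{alpha} equals $\E[u(\pr)]+\int_0^\infty H_c(s_Q(c))\dd c$, where $s_Q(c)$ is the length of $\{Q\le c\}$. For $Q=\barq$ we have $s_Q=\tau$, which maximizes the integrand for every $c$, and the resulting value is finite. By Lemma \ref{levels}(i), any other maximizer has $s_Q=\tau$ a.e., so it equals $\barq$.
\end{proof}

\section{Concluding Remarks}\label{secconc}

Under our assumptions, the robust problem has the same value as an ordinary expected utility problem with the endowment $Y_Z$, and the robust optimal payoff, when it exists, solves that problem. This bears on the utility indifference pricing discussed in \cite{LXZ23}. By Theorem \ref{main}(1), at any positive remaining endowment the robust value is the smallest of the classical values over $\sety$. The robust investor therefore accepts a price for the claim exactly when she would accept it under every admissible joint law, even if she were told that law before trading.

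Two limitations remain. In an incomplete market, $Z$ is identified only as a minimizer of the convex problem \eqref{dual}, as in the claim-free theory. In addition, our duality relies on the concavity of $J$. It does not cover S-shaped utilities, or the $\alpha$-robust criterion with $\alpha>0$ in incomplete markets.

\end{document}
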